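# A square-root dissipation threshold for Quantum Reservoir Computing

Claude

*Autonomous unpublished manuscript*

## Abstract

Local losses allow a driven spin network to forget its initial state, which is what makes it usable as a reservoir computer. We ask how much loss is needed for fast forgetting whatever the couplings are. For the continuous-dissipation Ising reservoir with $N$ spins, transverse field $h$ and maximum degree $D$, the required rate is of order $h\sqrt D$. If $\gamma\ge10h\sqrt{D+1}$, every such network washes out in a time $O(\gamma^{-1}\ln N)$, for couplings of any strength and for every input sequence. If $h\le\gamma\le ch\sqrt D$, with $c$ a universal constant, some networks remember their initial state for a time $\gamma^{-1}\exp(cNh^2/\gamma^2)$, and the order of this exponent is optimal. The upper bounds follow from an exact change of frame and a hierarchy of inequalities for local quantum Fisher informations. The lower bound is a proof of exponentially long bistability in the dissipative transverse-field Ising model at bounded degree.

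## 1 Introduction

Reservoir computing processes a time series by feeding it into a fixed dynamical system and training only a readout. The system must lose all trace of its preparation, a requirement known as the echo state property. In quantum reservoir computing, this is ensured by dissipation.

Sannia, Martínez-Peña, Soriano, Giorgi and Zambrini [1] proposed a continuous-dissipation (CD) reservoir: a transverse-field Ising network with tunable local losses, driven along the Ising axis. From simulations of three to six spins with random couplings, they estimated a mixing time of order at most $N/\gamma$. Song *et al.* [2] later showed that the echo state property needs no minimal input duration. Wolff, Malz and Trivedi [3] characterized the dissipators that are contractive under every Hamiltonian. Local losses are among them, but the general rates of Ref. [3] decrease very rapidly with the dimension.

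The couplings of a reservoir are not tuned, whereas its loss rate is. This suggests a question: *how large must the loss rate be for the CD reservoir to forget quickly for every choice of couplings?* It is not evident that a rate independent of $N$ suffices, since the couplings may be arbitrarily strong.

The closest earlier result is due to Foss-Feig *et al.* [4], who solved the model at $h=0$ and proved that it is gapped for all couplings. They suggested that the gap may persist for $h\lesssim\gamma$. This does not follow from general principles, because weak local Hamiltonians can destroy rapid mixing [5]. In the opposite direction, field theory and variational methods predict an ordered phase [6,7], and mean-field equations are known to become exact for infinite-range couplings at fixed times [8]. The exactly solvable model of Ref. [9] is different, since its losses act along the Ising axis.

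We answer the question up to a constant factor. The gap does persist, for arbitrary couplings, when $h\lesssim\gamma/\sqrt D$, and fast forgetting holds there for all inputs. The factor $\sqrt D$ cannot be improved. Below the threshold, we determine the order of the exponent of the longest washout time.

The square root has a classical counterpart in the Evans–Schulman bound for noisy circuits [10], and a related bound holds for unitary circuits with depolarizing noise [11]. Our hierarchy is inspired by the entropy hierarchies of Lacker and co-workers [12] and by information percolation [13]. The new difficulties are that the noise is at zero temperature and that the interactions can be arbitrarily faster than the noise.

Section 2 defines the model, Sec. 3 states the results, and Sec. 4 discusses their scope. The proofs are in Appendices A and B.

## 2 Quantum reservoirs

Let $X_i,Y_i,Z_i$ be the Pauli matrices of spin $i$, and $\sigma_i^\pm=(X_i\pm iY_i)/2$. The CD model [1] has Hamiltonian

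$$
H(t)=\sum_{i<j}J_{ij}X_iX_j+h\sum_iZ_i+h'(t)\sum_iX_i, \tag{1}
$$

with $h>0$, and evolves according to

$$
\dot\rho=\mathcal L[\rho]=-i[H(t),\rho]+\gamma\sum_i\Big(\sigma_i^-\rho\sigma_i^+-\tfrac12\{\sigma_i^+\sigma_i^-,\rho\}\Big). \tag{2}
$$

Each input $s_k\in[0,1]$ sets $h'=h(1+s_k)$ for a time $\Delta t$. To cover all $\Delta t$ at once, we allow any piecewise constant $h'(t)\in[h,2h]$.

Spins $i$ and $j$ are neighbors if $J_{ij}\ne0$. Every spin has at most $D$ neighbors, where $1\le D<N$. **No bound is placed on the size of the $J_{ij}$.** We write

$$\theta=h/\gamma .$$

Let $E(t)$ be the supremum of the trace distance $\frac12\|\rho_1(t)-\rho_2(t)\|_1$ over all pairs of initial states and all common inputs. The *washout time* of a network is

$$T=\inf\{t:E(t)\le1/2\}.$$

Since $E(t+t')\le E(t)E(t')$, a washout of duration $kT$ reduces the dependence on the initial state to at most $2^{-k}$. We denote by $T^*(N,D)$ the supremum of $T$ over all networks, at fixed $h$ and $\gamma$.

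## 3 The dissipation threshold

### 3.1 Fast washout

**Theorem 1.** *Let $\gamma\ge10h\sqrt{D+1}$. The following hold for all couplings and inputs.*

*(i) $E(t)\le3N^{1.08}e^{-\gamma t/25}$, so that $\gamma T\le27\ln N+45$. For constant input, the stationary state is unique and the Liouvillian gap is at least $\gamma/25$.*

*(ii) For any set $R$ of spins and any two initial states, the reduced states on $R$ at time $t$ have trace distance at most*

$$2^{|R|/2}\sqrt{2(D+1)|R|}\;e^{-\gamma t/25}.$$

*(iii) Decoupling all spins at graph distance greater than $r\ge1$ from $R$ changes the reduced state on $R$, at any time, by a trace distance at most*

$$2^{|R|/2}\sqrt{3|R|}\;e^{-r/8}.$$

The output layer of Ref. [1] uses one- and two-spin observables. By (ii), their washout time is bounded independently of $N$. By (iii), each is determined to precision $\epsilon$ by a neighborhood of radius $O(\ln(1/\epsilon))$, however strong the couplings are.

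### 3.2 Slow washout

The same method gives a bound without any condition on $\gamma$.

**Theorem 2.** *For every network and all $h,\gamma>0$,*

$$\gamma T\le54\ln(2N)\,(1+16\theta^2)^{4N}\le54\ln(2N)\,e^{64N\theta^2}.$$

Both theorems are sharp up to constants, in the following sense.

**Theorem 3.** *There is a universal $c>0$ with this property. If $h\le\gamma\le ch\sqrt D$, then for every $N>D$ there are couplings $J_{ij}\le0$ of degree at most $D$, and two product states, whose trace distance under the constant input $s=0$ stays at least $4/5$ for all*

$$t\le\gamma^{-1}e^{cN\theta^2}.$$

*If also $\theta\le c$, this holds under every input sequence.*

**Corollary.** *For $\gamma\ge h$ and all sufficiently large $N$, with universal implied constants,*

$$
\begin{aligned}
\gamma T^*(N,D)&=\Theta(\ln N)&&\text{if }\gamma\ge10h\sqrt{D+1},\\
\ln\big(\gamma T^*(N,D)\big)&=\Theta\big(Nh^2/\gamma^2+\ln\ln N\big)&&\text{if }\gamma\le ch\sqrt D .
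\end{aligned}
$$

*For unrestricted connectivity, $D=N-1$, the second formula holds for all $\gamma\ge h$.*

*Proof:* Take $J=0$ and two uniform product states with antipodal unit Bloch vectors. At time $t$ the Bloch vectors differ by at least $2e^{-\gamma t}$. Measuring the mean spin along their difference, Chebyshev's inequality gives $E(t)\ge1-2e^{2\gamma t}/N$. Hence $\gamma T^*\ge\frac12\ln(N/4)$. Now combine this with Theorems 1–3. If $D=N-1$ and $\gamma>ch\sqrt D$, then $N\theta^2$ is bounded and Theorem 3 is not needed. ∎

### 3.3 Origin of the square root

A spin acts on its neighbors only through $X_i$. This operator commutes with the couplings and with the drive, and the losses randomize it at a rate of order $\gamma$. To relay information, a spin must first rotate it into $X_i$, and only the transverse field can do so. The relayed signal therefore has amplitude of order $\theta$ and carries information of order $\theta^2$. With $D$ neighbors, information can sustain itself only when $D\theta^2\gtrsim1$. Appendix A makes this argument rigorous.

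## 4 Discussion and Conclusions

The loss rate that guarantees fast washout in the CD reservoir is set by the transverse field and the connectivity, and is independent of the coupling strength. For fully connected networks, the estimate $N/\gamma$ of Ref. [1] improves to $\gamma^{-1}\ln N$ when $\gamma\gtrsim h\sqrt N$. At any fixed ratio $0<h/\gamma\le1$, on the other hand, no polynomial bound holds for all couplings. This does not contradict the data of Ref. [1], which are averages over small random networks.

The proofs of Theorems 1 and 2 use only that the couplings and the drive are diagonal in the $X$ basis. They apply unchanged to many-body interactions of this type, with two spins counted as neighbors when they share a term. They also allow inputs of any amplitude, including inputs that modulate the couplings.

We have not determined the constant in the threshold, nor proved a matching lower bound for $\gamma<h$. Our slow networks are ferromagnets built on expanders. The thresholds for a prescribed lattice, or for typical couplings of random sign, may be smaller and remain open.

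## Appendix A. Proof of the upper bounds

In both appendices we set $\gamma=1$, so that $h=\theta$. For a Heisenberg generator $\mathcal L^\dagger$, put

$$\Gamma(O,O')=\mathcal L^\dagger(OO')-\mathcal L^\dagger(O)O'-O\mathcal L^\dagger(O').$$

Hamiltonian terms do not contribute to $\Gamma$. The transverse field and the losses act on one spin as

$$
X\mapsto-\tfrac12X-2\theta Y,\qquad Y\mapsto-\tfrac12Y+2\theta X,\qquad Z\mapsto-Z-\mathbb 1. \tag{3}
$$

### A.1 The dephased frame

For $0<\eta\le1$, let $\Lambda_\eta$ be the channel that applies $O\mapsto\frac{1+\eta}2O+\frac{1-\eta}2XOX$ to every spin. On each spin it fixes $\mathbb 1$ and $X$, and multiplies $Y$ and $Z$ by $\eta$. The inverse is given by the same formula with $1/\eta$ in place of $\eta$. On $k$ spins, the inverse therefore increases the trace norm by a factor at most $\eta^{-k}$.

The dephased state obeys a closed equation with more noise than the original one.

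**Lemma 1.** *Let $q(t)=\eta(t)^2$ and $\tilde\rho=\Lambda_\eta\rho$. Then $\tilde\rho$ evolves with the same couplings and drive as $\rho$, with transverse field $\theta(\eta+\eta^{-1})/2$, and with the single-spin Heisenberg dissipator*

$$
O\mapsto\sum_{a,b=1}^2K_{ab}\big(\sigma_aO\sigma_b-\tfrac12\{\sigma_a\sigma_b,O\}\big),\qquad
K=\frac14\begin{pmatrix}1-\dot q/q&-\kappa\\-\bar\kappa&1\end{pmatrix},
$$

*where $(\sigma_1,\sigma_2)=(X,Y)$ and $\kappa=2\theta(\eta^{-1}-\eta)+i\eta$.*

*Proof:* The new Heisenberg generator is $\tilde{\mathcal L}^\dagger=\Lambda_\eta^{-1}\mathcal L^\dagger\Lambda_\eta+\Lambda_\eta^{-1}\dot\Lambda_\eta$. The couplings and the drive commute with each $X_i$, so they are unchanged. By Eq. (3), the remaining single-spin part is

$$
X\mapsto-\tfrac12X-\tfrac{2\theta}\eta Y,\qquad
Y\mapsto\big(\tfrac{\dot\eta}\eta-\tfrac12\big)Y+2\theta\eta X,\qquad
Z\mapsto\big(\tfrac{\dot\eta}\eta-1\big)Z-\eta\mathbb 1. \tag{4}
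$$

The diagonal of $K$ gives the diagonal terms of Eq. (4). The imaginary part of $\kappa$ gives $Z\mapsto-\eta\mathbb 1$. Its real part gives $X\mapsto-\theta(\eta^{-1}-\eta)Y$ and $Y\mapsto-\theta(\eta^{-1}-\eta)X$. Adding the stated transverse field yields Eq. (4). ∎

The new generator is of Lindblad form when $K\ge0$, that is, when

$$
\dot q\le q(1-|\kappa|^2)=(1-q)\big[q-4\theta^2(1-q)\big]. \tag{5}
$$

We work at the constant value

$$q_0=\eta_0^2=\frac{1+8\theta^2}{2(1+4\theta^2)}\ge\frac12,$$

for which the bracket in Eq. (5) equals $1/2$. At this value,

$$
K\ge\frac\mu4\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad\mu:=1-|\kappa|^2=\frac1{2(1+8\theta^2)}. \tag{6}
$$

Inverting $\Lambda_{\eta_0}$ on all spins would cost a factor exponential in $N$. We avoid this by removing the dephasing gradually.

**Lemma 2.** *If $\delta(t)$ is the difference of two solutions of Eq. (2) with the same input, then*

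$$\|\delta(t+2\ln N)\|_1\le e^{1/2}\,\|\Lambda_{\eta_0}\delta(t)\|_1 .$$

*Proof:* Choose $q(t+\tau)=1-(1-q_0)e^{-\tau/2}$. Then $\dot q=(1-q)/2$ and $q\ge q_0$, so Eq. (5) holds. Hence $\Lambda_\eta\delta$ evolves by quantum channels and its trace norm does not increase. At $\tau=2\ln N$ we have $1-q\le1/(2N)$, so $\eta^{-N}\le e^{N(1-q)}\le e^{1/2}$. ∎

### A.2 A hierarchy of Fisher informations

For a set $F$ of spins, let $\bar F$ consist of $F$ and its neighbors. For each pair $(F,S)$ with $\bar F\subseteq S$, let $\mathcal A_{F,S}$ be the unital algebra generated by all operators on $F$ and by the $X_i$ with $i\in S$.

This algebra is invariant under commutation with the couplings and the drive. Indeed, a term that touches $F$ belongs to it, and every other term commutes with it. This observation underlies the solution at $h=0$ in Ref. [4].

Consider two solutions $\tilde\rho_1,\tilde\rho_2$ in the frame $\eta_0$. We may assume they have full rank: this property is preserved by the evolution, and our final bounds extend to all states by continuity. On Hermitian operators, define

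$$\langle O,O'\rangle=\tfrac12\operatorname{Tr}\bar\rho\{O,O'\},\qquad\bar\rho=\tfrac12(\tilde\rho_1+\tilde\rho_2).$$

Let $\ell$ be the Hermitian operator with $\langle\ell,O\rangle=\frac12\operatorname{Tr}(\tilde\rho_1-\tilde\rho_2)O$ for all $O$. The Fisher information contained in $\mathcal A_{F,S}$ is

$$
I_t(F,S)=\max_{O=O^\dagger\in\mathcal A_{F,S}}\Big[\operatorname{Tr}(\tilde\rho_1-\tilde\rho_2)O-\operatorname{Tr}\bar\rho\,O^2\Big]. \tag{7}
$$

The maximizer is the orthogonal projection of $\ell$ onto the Hermitian part of $\mathcal A_{F,S}$, and $I_t$ is its squared norm. We use three consequences.

* Since $\pm2O\le\mathbb 1+O^2$, we have $0\le I_t\le1$. Also $I_t(\emptyset,\emptyset)=0$.
* By the Cauchy–Schwarz inequality, the trace distance between the reductions of $\tilde\rho_1$ and $\tilde\rho_2$ to $R$ is at most $I_t(R,\bar R)^{1/2}$.
* For two nested algebras, the difference of the informations is the squared distance between the two maximizers. It is also the squared distance from the maximizer of the larger algebra to the smaller algebra.

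Now define a classical Markov process on the pairs $(F,S)$, with generator $\mathcal G$:

| Move | Allowed for | New pair | Rate |
|---|---|---|---|
| activation | $i\in S\setminus F$ | $(F\cup\{i\},\,S\cup\overline{\{i\}})$ | $\beta=16\theta^2$ |
| deactivation | $i\in F$ | $(F\setminus\{i\},\,S)$ | $\mu$ |
| removal | $i\in S\setminus\bar F$ | $(F,\,S\setminus\{i\})$ | $1/2$ |

The rates involve neither the coupling strengths nor the input.

**Lemma 3.** *Between the switching times of the input, $\partial_tI_t\le\mathcal GI_t$.*

*Proof:* Fix $(F,S)$, write $I=I_t(F,S)$, and let $O$ be the maximizer in Eq. (7). Since $O$ is a stationary point, only the states need to be differentiated. This gives

$$
\partial_tI=2\langle\ell-O,\tilde{\mathcal L}^\dagger O\rangle-\sum_{i\in S}\operatorname{Tr}\bar\rho\,\Gamma_i,\qquad
\Gamma_i=\sum_{a,b}K_{ab}[\sigma_{a,i},O]^\dagger[\sigma_{b,i},O]. \tag{8}
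$$

For the full algebra, this is the Fisher information flow of Ref. [14].

The operator $\ell-O$ is orthogonal to $\mathcal A_{F,S}$. The couplings, the drive and the single-spin generators on $F$ preserve this algebra, so they drop out of the first term. We bound the remaining contributions spin by spin.

*Spins $i\in F$.* Put $O_\perp=(O-X_iOX_i)/2$. Since $[X_i,O]=2X_iO_\perp$, Eq. (6) gives $\Gamma_i\ge\mu O_\perp^2$. As $O-O_\perp\in\mathcal A_{F\setminus\{i\},S}$, we obtain

$$-\operatorname{Tr}\bar\rho\,\Gamma_i\le\mu\big[I_t(F\setminus\{i\},S)-I\big].$$

*Spins $i\in S\setminus F$.* Write $O=O_0+X_iO_1$, with $O_0,O_1$ acting trivially on spin $i$, and let $a=(\operatorname{Tr}\bar\rho\,O_1^2)^{1/2}$. Then $\Gamma_i=O_1^2$. By Eq. (4), the only term produced at $i$ that leaves the algebra is $-(2\theta/\eta_0)Y_iO_1$.

The operator $Y_iO_1$ has norm $a$ for our scalar product, and it lies in the algebra obtained by activating $i$. Let $O^+$ and $I^+$ be the maximizer and the information of that algebra. Then

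$$|\langle\ell-O,Y_iO_1\rangle|=|\langle O^+-O,Y_iO_1\rangle|\le a\sqrt{I^+-I}.$$

The contribution of spin $i$ to Eq. (8) is therefore at most

$$\frac{4\theta}{\eta_0}a\sqrt{I^+-I}-a^2\le\frac{8\theta^2}{q_0}(I^+-I)-\frac{a^2}2\le\beta(I^+-I)-\frac{a^2}2 .$$

If $i\in\bar F$, we discard the last term. Otherwise $O_0\in\mathcal A_{F,S\setminus\{i\}}$, so $a^2\ge I-I_t(F,S\setminus\{i\})$. Summing over the spins proves the lemma. ∎

By Lemma 3, $\tau\mapsto I_{t-\tau}(F_\tau,S_\tau)$ is a submartingale on $[0,t]$. Starting the process from $(R,\bar R)$, we get

$$
I_t(R,\bar R)\le\mathbb E\,I_0(F_t,S_t)\le\mathbb P(S_t\ne\emptyset). \tag{9}
$$

### A.3 Proof of Theorem 1

Put $D_1=D+1\ge2$. The hypothesis gives $\beta D_1\le0.16$ and $\mu\ge0.48$. For $\omega\ge1$, set $\omega_i=\omega^{\operatorname{dist}(i,R)}$ and

$$\Psi(F,S)=\sum_{i\in S}\omega_i+D_1\sum_{i\in F}\omega_i .$$

Initially $\Psi\le(1+\omega)D_1|R|$. Activating $i$ increases $\Psi$ by at most $(1+\omega)D_1\omega_i$, and $\sum_{\bar F\setminus F}\omega_i\le D\omega\sum_F\omega_i$. Therefore

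$$
\mathcal G\Psi\le\big[0.16(1+\omega)-0.5\big]\sum_{S\setminus\bar F}\omega_i+D_1\big[0.16\,\omega(1+\omega)-0.48\big]\sum_F\omega_i. \tag{10}
$$

For $\omega=1$ we have $\Psi\le|S\setminus\bar F|+2D_1|F|$, so $\mathcal G\Psi\le-0.08\,\Psi$. It follows that

$$\mathbb P(S_t\ne\emptyset)\le2D_1|R|\,e^{-2t/25}.$$

Part (ii) follows from Eq. (9) by inverting $\Lambda_{\eta_0}$ on $R$, which costs at most $2^{|R|/2}$.

For (i), take $R$ to be all spins. Lemma 2 and $D_1\le N$ give, for $t\ge2\ln N$,

$$E(t)\le\sqrt{2e}\,N\,e^{-(t-2\ln N)/25}\le3N^{1.08}e^{-t/25}.$$

For smaller $t$ the right-hand side exceeds one. The statements about $T$, the stationary state and the gap follow from this decay.

For (iii), let $\tilde\rho_1$ and $\tilde\rho_2$ start from the same state and evolve with the full and the truncated couplings, respectively. Then $I_0=0$. If $F$ lies within distance $r-1$ of $R$, the two generators agree on $\mathcal A_{F,S}$, so Lemma 3 holds at $(F,S)$.

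Stop the process when $F$ first contains a spin at distance $r$. Optional stopping bounds $I_t(R,\bar R)$ by the probability that this ever happens. For $\omega=1.3$, Eq. (10) shows that $\Psi$ is a nonnegative supermartingale, and $\Psi\ge D_1\omega^r$ at the stopping time. The probability is thus at most $2.3|R|\,(1.3)^{-r}\le3|R|e^{-r/4}$. Taking the square root and inverting $\Lambda_{\eta_0}$ on $R$ proves (iii). ∎

### A.4 Proof of Theorem 2

Realize the process with three independent Poisson clocks per spin, of rates $\beta$, $\mu$ and $1/2$. A ring is ignored if its move is not allowed. Consider two consecutive intervals, each of length $2\ln(2N)$, and suppose that for every spin:

1. in the first interval the deactivation clock rings, and its last ring comes after all activation rings;
2. in the second interval the removal clock rings before any activation ring.

Then $F$ is empty after the first interval and remains empty, and $S$ is empty after the second. This holds for every initial pair. Since $\mu+\beta\ge1/2$, the event has probability at least

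$$
\Big(1-\frac1{2N}\Big)^{2N}\Big(1+\frac\beta\mu\Big)^{-N}(1+2\beta)^{-N}\ge\frac1{4G},\qquad G=(1+16\theta^2)^{4N}.
$$

Here we used $1+2\beta\le1+\beta/\mu=(1+16\theta^2)^2$.

After $\lceil12G\rceil\le13G$ independent repetitions, $\mathbb P(S\ne\emptyset)\le e^{-3}$. Equation (9) and Lemma 2 then give $E\le e^{-1}<1/2$ by the time $52G\ln(2N)+2\ln N\le54G\ln(2N)$. ∎

## Appendix B. Proof of the lower bound

We construct a network with two stable mean-field fixed points. We then show, by an operator version of the exponential drift method [15], that the exact dynamics takes exponentially long to leave either of them.

Sections B.1–B.4 treat $\theta\le\theta_0$ and arbitrary inputs, for a universal $\theta_0\le1/4$ chosen below. Section B.5 treats $\theta_0\le\theta\le1$. The symbol $C$ denotes universal constants that may change from line to line. A *bounded combination* is a linear combination whose coefficients have absolute sum at most $C$.

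### B.1 The network

Let $\Pi$ be the $M\times M$ matrix with all entries $1/M$. For every $\epsilon>0$ there is an integer $d$ with the following property. For every $M\ge d$, there is a symmetric stochastic matrix $A$ with zero diagonal, at most $d$ nonzero entries per row, and $\|A-\Pi\|\le\epsilon$.

Indeed, by Friedman's theorem [16], for fixed even $d_0\ge4$ and all large $M$ there is a simple $d_0$-regular graph on $M$ vertices whose nontrivial eigenvalues have modulus at most $2\sqrt{d_0-1}+1$. Take its normalized adjacency matrix, choosing first $d_0$ and then $d\ge d_0$ large enough. We fix $\epsilon$ in Sec. B.2.

Form $M=\lfloor N/m\rfloor\ge d$ blocks of $m=\lfloor D/d\rfloor$ spins, and leave the other spins uncoupled. For $i$ in block $a$ and $j$ in block $b$, set

$$J_{ij}=-\frac{kA_{ab}}{8m\theta},\qquad k=\frac32 .$$

The degree is at most $D$. Define

$$n=m\theta^2,\qquad\mathcal N=nM\ge N\theta^2/2 .$$

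The hypothesis of Theorem 3 reads $D\theta^2\ge c^{-2}$. By taking $c$ small, we may thus assume $n\ge n_0$ for any prescribed constant $n_0\ge1$.

Let $x_a,y_a,z_a$ be the averages of $X_i,Y_i,Z_i$ over block $a$, and let $u_a=-x_a/(4\theta)$. Equations (1) and (3) give the exact operator identities

$$
\begin{aligned}
\mathcal L^\dagger u_a&=\tfrac12(y_a-u_a),\\
\mathcal L^\dagger y_a&=-\tfrac12y_a-8\theta^2u_a-\big[k(Au)_a+2h'\big]z_a,\\
\mathcal L^\dagger z_a&=-z_a-\mathbb 1+\big[k(Au)_a+2h'\big]y_a .
\end{aligned}\tag{11}
$$

In the variables $\xi_a=(\xi_a^1,\xi_a^2,\xi_a^3)=(u_a-\frac23,\;y_a-\frac23,\;z_a+\frac13)$, they become

$$
\mathcal L^\dagger\xi_a=B_0\xi_a+B_1(A\xi)_a+k(A\xi^1)_a\,(0,-\xi_a^3,\xi_a^2)+f_a, \tag{12}
$$

where $f_a=(0,\,2\theta x_a-2h'z_a,\,2h'y_a)$ has components of norm at most $6\theta$, and

$$
B_0=\begin{pmatrix}-\frac12&\frac12&0\\0&-\frac12&-1\\0&1&-1\end{pmatrix},\qquad
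B_1=\begin{pmatrix}0&0&0\\\frac12&0&0\\1&0&0\end{pmatrix}.
$$

We need two properties of these matrices:

$$
B_0+B_0^T\le-\tfrac12,\qquad\text{all eigenvalues of }B_0+B_1\text{ have negative real part}. \tag{13}
$$

The second holds because the characteristic polynomial is $(s+1)(s^2+s+1)$.

We also use the rescaled operators $\zeta_a^p=\theta\xi_a^p$ for $p=1,2,3$, and $\zeta_a^0=\theta\mathbb 1$. Each is a bounded combination of $\mathbb 1,x_a,y_a,z_a$. The relation $[x_a,y_a]=2iz_a/m$ and its cyclic versions show that

$$
m[\zeta_a^p,\zeta_a^{p'}]\ \text{ is a bounded combination of }\ \zeta_a^0,\dots,\zeta_a^3. \tag{14}
$$

### B.2 A Lyapunov operator

Let $b_1=\|B_1+B_1^T\|$ and $\epsilon=1/(4b_1)$. By Eq. (13), there is a real symmetric $Q>0$ with

$$Q(B_0+B_1)+(B_0+B_1)^TQ=-b_1\mathbb 1 .$$

Let $\alpha,\beta$ run over the pairs $(a,p)$ with $p=1,2,3$, and define

$$P=\mathbb 1+\Pi\otimes Q,\qquad V=n\sum_{\alpha,\beta}P_{\alpha\beta}\xi_\alpha\xi_\beta=m\sum_{\alpha,\beta}P_{\alpha\beta}\zeta_\alpha\zeta_\beta .$$

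The absolute row and column sums of $P$ are at most $C$, and $n\sum\xi_\alpha^2\le V\le Cn\sum\xi_\alpha^2$. For any $O$ supported in block $a$,

$$
[V,O]=\sum_{\beta\text{ in }a}\sum_\alpha P_{\alpha\beta}\{\zeta_\alpha,O_\beta\},\qquad O_\beta=m[\zeta_\beta,O]. \tag{15}
$$

**Lemma 4.** *There is a universal $c_1>0$ such that*

$$\mathcal L^\dagger V\le-c_1V+C\big(V^2/\mathcal N+\mathcal N/n+\theta^2\mathcal N\big).$$

*Proof:* We have

$$
\mathcal L^\dagger V=n\sum_{\alpha,\beta}P_{\alpha\beta}\big(\{\xi_\alpha,\mathcal L^\dagger\xi_\beta\}+\Gamma(\xi_\alpha,\xi_\beta)\big), \tag{16}
$$

with $\Gamma(O,O')=\sum_i[\sigma_i^-,O]^\dagger[\sigma_i^-,O']$ for Hermitian $O$. We insert Eq. (12) and bound each part. Expectations $\langle\cdot\rangle$ are taken in an arbitrary unit vector $\psi$.

*Linear terms.* Put $B=\mathbb 1\otimes B_0+A\otimes B_1$. Since $\Pi A=\Pi$,

$$PB+B^TP=\mathbb 1\otimes(B_0+B_0^T)+(A-\Pi)\otimes(B_1+B_1^T)+\Pi\otimes(B_1+B_1^T-b_1)\le-\tfrac14 .$$

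These terms thus contribute at most $-3c_1V$, for some $c_1>0$.

*Noise and forcing.* The operator $\Gamma(\xi_\alpha,\xi_\beta)$ vanishes for different blocks and has norm at most $C/n$ within a block. Its total contribution is at most $CM=C\mathcal N/n$. By the Cauchy–Schwarz inequality, the $f_a$ contribute at most $C\langle V\rangle^{1/2}(\theta^2\mathcal N)^{1/2}\le c_1\langle V\rangle+C\theta^2\mathcal N$.

*Nonlinear terms.* Since $A_{aa}=0$, the operator $(A\xi^1)_a$ commutes with everything in block $a$. The contribution of the identity part of $P$ therefore cancels exactly.

The part $\Pi\otimes Q$ gives a bounded combination of the operators $n\sum_a\bar\xi^p\,\xi_a^{p'}(A\xi^1)_a$ and their adjoints, where $\bar\xi^p=M^{-1}\sum_a\xi_a^p$. By the Cauchy–Schwarz inequality and $\|A\|\le1$, each has expectation of modulus at most $\langle\bar\xi^pV\bar\xi^p\rangle^{1/2}\langle V\rangle^{1/2}$. Convexity and $P\ge\mathbb 1$ give

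$$
\mathcal N\,\bar\xi^pV\bar\xi^p\le n\sum_{\alpha,\beta}P_{\alpha\beta}\xi_\alpha V\xi_\beta=V^2-\frac n2\sum_{\alpha,\beta}P_{\alpha\beta}[\xi_\alpha,[\xi_\beta,V]].
$$

By Eqs. (14) and (15), $[\zeta_\beta,V]$ is a bounded combination of products of two $\zeta$'s. Hence $\|[\xi_\alpha,[\xi_\beta,V]]\|\le C/(m\theta^2)=C/n$, and the right-hand side above is at most $V^2+CM$. The nonlinear terms thus contribute at most $c_1\langle V\rangle+C\langle V^2+M\rangle/\mathcal N$.

Adding these bounds, and using $\mathcal N\ge1$, proves the lemma. ∎

### B.3 Exponential moments

The next lemma has an error proportional to $V+\mathcal N$ rather than to $N$. This is what makes the argument uniform as $\theta\to0$.

**Lemma 5.** *There is a universal $s_0>0$ such that, for $0<\lambda\le s_0$,*

$$e^{-\lambda V}\mathcal L^\dagger(e^{2\lambda V})e^{-\lambda V}\le2\lambda\,\mathcal L^\dagger V+C\lambda^2(V+\mathcal N).$$

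*Proof:* Write $O(s)=e^{sV}Oe^{-sV}$ and $G_i=[V,\sigma_i^-]$. The left-hand side equals

$$
\int_{-\lambda}^\lambda(\mathcal L^\dagger V)(s)\,ds+\sum_i\iint_{-\lambda<s<s'<\lambda}G_i(-s)^\dagger G_i(s')\,ds\,ds'. \tag{17}
$$

For the Hamiltonian part, this is $i[H(-\lambda)-H(\lambda)]$ written as an integral. For the dissipative part, take matrix elements in an eigenbasis of $V$. The claim reduces to the scalar identity

$$
e^{\lambda(a+b)}-\cosh\big(\lambda(a-b)\big)=\frac{a+b}2\int_{-\lambda}^\lambda e^{s(b-a)}ds+ab\iint_{-\lambda<s<s'<\lambda}e^{-sa+s'b}\,ds\,ds',
$$

where $a$ and $b$ are the differences between the intermediate eigenvalue and the two outer ones. We estimate Eq. (17) in four steps.

*Step 1: operator norms.* By Eq. (15), the commutator of $V$ with a single-spin Pauli matrix is a bounded combination of products of two operators from the set $\{\mathbb 1,X_i,Y_i,Z_i\}_i$. The maximum $\nu(s)$ of $\|O(s)\|$ over this set therefore satisfies $\nu(s)\le1+C|\int_0^s\nu^2|$. Hence $\nu\le2$ on a universal interval $|s|\le s_0$, to which we now restrict. All conjugated block averages and $\zeta$'s then have norm at most $C$.

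*Step 2: vector norms.* Put

$$\Xi(s)^2=m\sum_a\sum_{p=0}^3\|\zeta_a^p(s)\psi\|^2 .$$

Differentiate $\zeta_a^p(s)\psi$ using Eqs. (14) and (15), and bound the left factor of each product by Step 1. This gives

$$\|\partial_s\zeta_a^p(s)\psi\|\le C\sum_{p'=0}^3\|\zeta_a^{p'}(s)\psi\|+C\sum_{\beta\text{ in }a}\sum_\alpha|P_{\alpha\beta}|\,\|\zeta_\alpha(s)\psi\| .$$

The matrix $(|P_{\alpha\beta}|)$ has operator norm at most $C$. Grönwall's inequality thus yields

$$\Xi(s)^2\le C\,\Xi(0)^2\le C\langle V+\mathcal N\rangle .$$

*Step 3: the double integral.* Apply Eq. (15) to $O=\sigma_i^-$ and write $\{\zeta_\alpha,O_\beta\}=2O_\beta\zeta_\alpha+[\zeta_\alpha,O_\beta]$. Here $O_\beta$ and $[\zeta_\alpha,O_\beta]$ act on spin $i$ alone, with norms at most $C$ and $C/m$. Steps 1 and 2 give

$$\sum_i\|G_i(s)\psi\|^2\le C\,\Xi(s)^2+CM/m\le C\langle V+\mathcal N\rangle .$$

The double integral in Eq. (17) therefore has expectation of modulus at most $C\lambda^2\langle V+\mathcal N\rangle$.

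*Step 4: the single integral.* Call $\mathbb 1,x_a,y_a,z_a,\zeta_a^0,\dots,\zeta_a^3$ the letters of block $a$. Call a combination of words *balanced* if, for each position and each block, the words whose letter at that position belongs to that block have coefficients of absolute sum at most $C$.

By Eq. (12), $\mathcal L^\dagger\zeta_b^p$ is a bounded combination of products $O\zeta'$ of two commuting factors, with $O\in\{\mathbb 1,x_b,y_b,z_b\}$ and $\zeta'\in\{\zeta_b^0,\dots,\zeta_b^3,(A\zeta^1)_b\}$. Within block $b$, the operator $m\Gamma(\zeta_\alpha,\zeta_\beta)$ is a bounded combination of such $O$, and $O=(m/n)\,\zeta_b^0O\zeta_b^0$ with $n\ge1$.

Both $P$ and $A$ have bounded absolute row and column sums. Equation (16) thus shows that $m^{-1}\mathcal L^\dagger V$ is a balanced combination of three-letter words that begin and end with a $\zeta$.

By Eq. (15), commuting with $V$ replaces one letter by two and preserves balance. By Eq. (14), a $\zeta$ is replaced by two $\zeta$'s. Hence $m^{-1}[V,\mathcal L^\dagger V]$ is a balanced combination of four-letter words $w=\zeta\cdots\zeta'$. Since $\zeta(s)^\dagger=\zeta(-s)$, Step 1 gives $|\langle w(s)\rangle|\le C\|\zeta(-s)\psi\|\,\|\zeta'(s)\psi\|$. Summing over the words,

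$$|\langle[V,\mathcal L^\dagger V](s)\rangle|\le C\big(\Xi(-s)^2+\Xi(s)^2\big)\le C\langle V+\mathcal N\rangle .$$

This bounds the derivative of $\langle(\mathcal L^\dagger V)(s)\rangle$. The expectation of the first integral in Eq. (17) therefore differs from $2\lambda\langle\mathcal L^\dagger V\rangle$ by at most $C\lambda^2\langle V+\mathcal N\rangle$. ∎

### B.4 Lifetime of the magnetization

Put $W=e^{2\lambda V}$ and $v=V/\mathcal N\ge0$. Lemmas 4 and 5 give

$$
\mathcal L^\dagger W\le2\lambda\mathcal N\,\varphi(v)\,W,\qquad\varphi(v)=-c_1v+C\big(v^2+\lambda v+\lambda+n^{-1}+\theta^2\big). \tag{18}
$$

Let $a_0=2/3$. Choose $0<v_0\le a_0^2/100$ with $5Cv_0\le c_1/2$. Then choose $\lambda$ and $\theta_0$ small, and $n_0$ large, so that $\varphi\le0$ on $[v_0,5v_0]$. Define

$$U=\frac W{W+W_0},\qquad W_0=e^{6\lambda v_0\mathcal N}.$$

Choi's inequality [17] states that $\Phi(O^{-1})\ge\Phi(O)^{-1}$ for every unital positive map $\Phi$ and every $O>0$. Applying it to $e^{t\mathcal L^\dagger}$ at a fixed input and differentiating at $t=0$ gives $\mathcal L^\dagger(O^{-1})\ge-O^{-1}\mathcal L^\dagger(O)O^{-1}$. With $O=W+W_0$, Eq. (18) then yields

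$$
\mathcal L^\dagger U\le2\lambda\mathcal N\varphi(v)\frac{W_0W}{(W+W_0)^2}\le2\lambda\mathcal N\max\{\varphi(v),0\}\,e^{-2\lambda\mathcal N|v-3v_0|}\le C'e^{-\lambda v_0\mathcal N}.
$$

The last step uses $\varphi\le C(1+v^2)$ and the fact that $\varphi>0$ requires $|v-3v_0|\ge2v_0$. The constant $C'$ depends only on $\lambda$ and $v_0$.

Start with every spin in the state with Bloch vector $(-8\theta/3,\,2/3,\,-1/3)$, which is allowed for $\theta\le1/4$. Then $\langle\xi_\alpha\rangle=0$ and $\langle\xi_\alpha^2\rangle\le C/n$, and different blocks are independent. Hence $\langle v\rangle\le C/n$, and Markov's inequality gives

$$\langle U\rangle_0\le\frac C{nv_0}+e^{-4\lambda v_0\mathcal N}.$$

Integrating the bound on $\mathcal L^\dagger U$ and increasing $n_0$ if necessary, we obtain, for every input,

$$\langle U\rangle_t\le\frac1{100}\qquad\text{for all }t\le e^{\lambda v_0\mathcal N/2}.$$

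To convert this into a measurement, note that $(\bar\xi^1)^2\le v$ and that $\chi(v)=v/(v+a_0^2)$ is operator monotone. Moreover $\chi(v)\le3v_0/a_0^2+2U$, because $U\ge1/2$ where $v\ge3v_0$. Therefore

$$\Pr\big(|\bar\xi^1|\ge a_0\big)\le2\big\langle\chi\big((\bar\xi^1)^2\big)\big\rangle\le2\langle\chi(v)\rangle\le\frac{6v_0}{a_0^2}+4\langle U\rangle\le\frac1{10}.$$

A measurement of $\sum_ax_a$ is thus negative with probability at least $9/10$.

Conjugation by $\prod_iZ_i$ reverses $x_a$, $y_a$ and $h'$, and preserves the rest of the generator. Our estimates used only $|h'|\le2\theta$. For the conjugated initial state, under the same input, $\sum_ax_a$ is therefore positive with probability at least $9/10$.

The two states remain at trace distance at least $4/5$. Since $\mathcal N\ge N\theta^2/2$, this proves Theorem 3 for $\theta\le\theta_0$.

### B.5 The remaining range of loss rates

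Let $\theta\in[\theta_0,1]$ and take the constant input $h'=\theta$. We use the same construction with a larger $k$.

Regard Eq. (11) as an ordinary differential equation for numbers $(u,y,z)$ that do not depend on the block. With $g=\frac12+8\theta^2$ and $\Omega=ku+2\theta$, its fixed points are

$$u=y=\frac\Omega{g+\Omega^2},\qquad z=-\frac g{g+\Omega^2},\qquad(\Omega-2\theta)(g+\Omega^2)=k\Omega .$$

As $k\to\infty$, the last equation has two simple roots $\Omega_\pm=\pm\sqrt k\,(1+o(1))$, uniformly in $\theta$ and continuous in $\theta$. Put $\tau=-8\theta^2-kz$, which stays bounded at these roots. The Jacobian has characteristic polynomial

$$s^3+2s^2+\Big(\frac54+\Omega^2-\frac\tau2\Big)s+\Big(\frac14+\Omega^2-\theta\Omega-\frac\tau2\Big).$$

Both brackets equal $k(1+o(1))$. By the Routh–Hurwitz criterion, one large universal $k$ makes both fixed points linearly stable for all $\theta\in[\theta_0,1]$.

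Each fixed point gives a valid Bloch vector $(x_*,y_*,z_*)$, with $x_*=-4\theta u$, namely the stationary one of a single spin in the longitudinal field $\Omega/2$. The two values of $x_*$ have opposite signs and are bounded away from zero.

For either fixed point, now set $\xi_a=(x_a-x_*,\,y_a-y_*,\,z_a-z_*)$. Equation (12) holds with $f_a=0$ and with $-k/(4\theta)$ as the coefficient of the nonlinear term. The new $B_0$ is an antisymmetric matrix minus $\operatorname{diag}(\frac12,\frac12,1)$, and $B_0+B_1$ is similar to the Jacobian above. Thus Eqs. (13) and (14) hold.

All these data are continuous on the compact interval $[\theta_0,1]$. We may therefore replace $b_1$ by its maximum over this interval and both fixed points, and all constants remain universal.

Sections B.2–B.4 now apply to each fixed point separately, with $a_0=\min|x_*|$ and with the product state of that Bloch vector as initial state. The term $\theta^2$ in Eq. (18) came only from $f_a$ and is absent, so $\theta$ need not be small. The two states again keep opposite signs of $\sum_ax_a$, each with probability at least $9/10$.

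Choosing $c\le\theta_0$ small enough for both ranges completes the proof of Theorem 3. ∎
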